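# How far can parameter sharing outperform pruning? A square-root law for convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized parameter sharing (RPS) recovers the $n$ weights of a model from $m$ stored parameters using a hash function and random signs. Desai and Shrivastava observed that RPS can beat highly informed pruning, and proved a variance advantage over *random* pruning in linear regression. We ask how many nonzero weights the *best* pruned model needs to reach the loss of RPS, when the loss is convex in the weights and the signs are independent. In the worst case the answer is about $\sqrt{mn}$.

For $m$ dividing $n$, we construct a linear classification problem that their STABLE-RPS mapping solves with $m$ one-bit parameters, except with probability $e^{-m/50}$. No classifier with fewer than $\sqrt{mn}/2$ nonzero weights solves it. Conversely, for every convex loss and with probability $0.99$, pruning matches RPS with $O(\sqrt{mn})$ weights if each parameter has a fixed number of bits, and with $O(\sqrt{mn\log n})$ weights if the parameters are arbitrary reals. For least squares, $O(m)$ weights suffice on every design, even against real parameters.

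## 1 Introduction

A basic question in model compression is *whether a parameter budget is better spent on keeping a few weights or on sharing values among all of them*. Desai and Shrivastava (2023) argue for sharing. In their experiments at high compression, RPS with a data-agnostic mapping outperforms even Lottery Ticket Rewinding (Frankle et al., 2020), which finds its mask by repeated training. They attribute this to an advantage in capacity.

Their theory compares RPS with a random mask, for least squares with independent features. In that setting the two methods have the same expected residual and differ in variance. An advantage in capacity should survive the best choice of mask. We therefore ask, *"By how much can uninformed sharing beat perfectly informed pruning?"*

A simple example shows where an advantage can come from. Take $n$ equally useful features, any of which may contain an outlier. A robust model needs a large sum of weights relative to its largest weight. With $s$ nonzero weights this ratio is at most $s$. RPS at compression $k=n/m$ uses every feature. Its random signs cancel most of the signal, but each bucket retains about $\sqrt k$, so the ratio is about $m\sqrt k=\sqrt{mn}$. We show that, at fixed precision, no convex problem favors sharing by more than a constant factor beyond this.

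Our contributions are as follows. All of them assume independent signs.

- **A separation (Theorem 1).** On explicit linear problems, the best mask needs $\Omega(\sqrt k)$ times as many parameters as STABLE-RPS.
- **A matching limit (Theorem 2).** For every convex loss and fixed precision, $k$-fold compression by sharing is matched, with probability $0.99$, by $\Omega(\sqrt k)$-fold compression by pruning.
- **Real parameters (Theorem 3).** Unlimited precision and range change this limit by at most a factor $O(\sqrt{\log n})$.
- **Least squares (Theorem 4).** Here the advantage in parameter count is at most an absolute constant, with no assumption on precision or conditioning.

## 2 Background

### 2.1 Parameter sharing methods

HashedNet (Chen et al., 2015), ROAST (Desai et al., 2023) and STABLE-RPS all recover the weights from an array $\psi\in\mathbb R^m$ by

$$\theta_i(g,\psi)=g_i\,\lambda_i\,\psi_{h(i)},\qquad i\in[n].$$

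Here $m\le n$, the map $h:[n]\to[m]$ assigns weights to buckets, and the $\lambda_i$ are scale factors. We model the sign hash $g$ as uniform on $\{\pm1\}^n$ and independent of $h$ and $\lambda$. All probabilities are over $g$ unless stated otherwise. When $n=km$, STABLE-RPS puts exactly $k$ weights in every bucket.

For a loss $F:\mathbb R^n\to\mathbb R$, the best loss available to RPS is

$$\mathrm{Share}(g)=\inf_\psi F(\theta(g,\psi)).$$

In our upper bounds, $h$ and $\lambda$ are arbitrary and may be chosen with knowledge of $F$.

### 2.2 Pruning methods and earlier comparisons

The best loss available to pruning with $s$ weights is

$$\mathrm{Prune}(s)=\inf\{F(\theta):\theta\text{ has at most }s\text{ nonzero entries}\}.$$

Like Desai and Shrivastava, we count retained weights and do not charge for the mask or the hash functions. We write $C,c$ for positive absolute constants and $\circ$ for the entrywise product.

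The closest earlier results concern least squares with dense sketches. Dereziński, Liang, Liao and Mahoney (2020) approximate the expected residual of an i.i.d. sub-Gaussian sketch by a ridge regression formula, when the sketch size is a fixed fraction of the stable rank. Determinantal sampling of columns gives that formula exactly (Dereziński, Khanna and Mahoney, 2020). Together these yield an approximate comparison of sketching with subset selection. Theorem 4 pays a constant factor in size, but has no error in the loss, needs no spectral assumption, and covers arbitrary hash maps.

Slawski (2017) compares random projections and column subsampling with principal components regression. Lin et al. (2019) study approximation and recovery for hashed networks. For smooth convex losses, Shalev-Shwartz et al. (2010) give sparse approximations whose additive error depends on smoothness and an $\ell_1$ norm. Our bounds have no additive error and depend on neither quantity. We know of no earlier comparison of RPS with optimal pruning for general convex losses.

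## 3 Advantage of STABLE-RPS over every mask

**Theorem 1 (Separation).** *Let $n=km$, let every bucket contain $k$ weights, and let all $\lambda_i=1$. With probability at least $1-e^{-m/50}$, there is $\psi\in\{\pm1\}^m$ such that $\theta^\star=\theta(g,\psi)$ has the following properties.*

**(a)** *Let $0\le s<\sqrt{mn}/2$ be an integer. Consider $2n$ labelled points whose products $yx$ are $\mathbf 1\pm se_i$, $i\in[n]$. Then $\theta^\star$ has margin $y\langle\theta^\star,x\rangle\ge1$ on every point. Every vector with at most $s$ nonzero entries has margin at most $0$ on some point.*

**(b)** *Let $s\ge1$ and $k^{-1/2}\le\varepsilon\le1$. There is a distribution, with features i.i.d. given the label, on which the error $\Pr_{x,y}(y\langle\theta,x\rangle\le0)$ is at least $\varepsilon/12$ for every $\theta$ with at most $s$ nonzero entries. The error of $\theta^\star$ is at most $\exp(-m/(35\varepsilon s))$.*

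**(c)** *For every $p>2$, there is an $\ell_p$ regression problem on which a multiple of $\theta^\star$ beats every vector with at most $\frac14 mk^{(p-2)/(2p-2)}$ nonzero entries.*

*None of these problems depends on $h$ or $g$.*

Appendix A gives the proof.

**Interpretation:** In (a), let $F$ be the largest hinge loss over the data. Sharing attains loss $0$, while no model with fewer than $\sqrt{mn}/2$ weights improves on $F(0)=1$. Part (b) shows a gap in accuracy under heavy-tailed noise. At equal budgets $s=m$, and for $1\le t\le\sqrt k$, sharing can have error at most $e^{-t/35}$ while every mask has error at least $1/(12t)$.

## 4 Limits of parameter sharing for convex losses

**Finite memory:** Suppose two shared models have the same array and nearly opposite signs. Their average is sparse, and by convexity its loss is no larger than the worse of their losses. This observation applies to any decoder that is followed by random signs.

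**Theorem 2 (Finite precision).** *Let $F$ be convex and $0<\delta<1$. Let $\mathcal C\subset\mathbb R^n$ be a fixed set of at most $2^B$ vectors. For every integer*

$$s\ge\sqrt{2n\big(B\ln2+\ln(1/\delta)\big)},$$

*with probability at least $1-\delta$ we have $\mathrm{Prune}(s)\le\min_{v\in\mathcal C}F(g\circ v)$.*

Appendix B.1 gives the proof.

**Interpretation:** RPS with $b$-bit parameters has $B=bm$. For $b=1$, fixed $\delta$ and large $m$, Theorems 1 and 2 place the worst-case pruning budget between $0.5\sqrt{mn}$ and $1.18\sqrt{mn}$. No other mapping improves on the order achieved by STABLE-RPS. The theorem also covers hash offsets optimized after seeing the signs, provided their bits are counted in $B$.

**Real parameters:** Theorem 2 leaves open whether high precision gives sharing much more power. Rounding $\psi$ does not answer this. The loss may be arbitrarily sensitive, and different sign vectors may need parameters of entirely different magnitudes. We instead combine many shared models, each of which is significant on only a few buckets on average.

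**Theorem 3 (Unlimited precision).** *Let $F$ be convex, let $h$ and $\lambda$ be arbitrary, and let $0<\delta<1$. If*

$$s\ge C\sqrt{mn\,\ln(2n)\,\ln(2/\delta)},$$

*then $\mathrm{Prune}(s)\le\mathrm{Share}(g)$ with probability at least $1-\delta$.*

Appendices B.2 and B.3 give the proof.

**Interpretation:** At fixed confidence, this is the bound of Theorem 2 with $O(\log n)$ bits per parameter.

## 5 Parameter sharing vs. pruning in least squares

By Theorem 1(c), the advantage of sharing grows without bound in $\ell_p$ regression for every $p>2$. It stays bounded at $p=2$, the case analyzed by Desai and Shrivastava.

**Theorem 4 (Least squares).** *Let $F(\theta)=\|y-X\theta\|^2$, with $X,y,h,\lambda$ arbitrary, and let $0<\delta<1$. If*

$$s\ge C\big(m+\ln(1/\delta)\big),$$

*then $\mathrm{Prune}(s)\le\mathrm{Share}(g)$ with probability at least $1-\delta$. This statement is false for every $C<3/2$.*

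Appendix C gives the proof.

**Interpretation:** In least squares, neither correlations nor a power-law spectrum give sharing more than a constant-factor advantage over the best mask. The bound does not involve $n$, so it also covers dense sketches with independent symmetric entries. To see this, make $m$ copies of each feature and condition on the magnitudes of the entries.

## 6 Discussion and Conclusion

Sharing has a capacity advantage that no choice of mask removes, already in linear classification. For convex losses at fixed precision, its largest possible size is $\Theta(\sqrt k)$ in parameter count. Least squares shows only a constant factor of it.

Several gaps remain. We do not know whether the factor $\sqrt{\log n}$ in Theorem 3 is needed. The constant in Theorem 4 is very large, and our $3/2$ example uses data adapted to $h$. The upper bounds show that good masks exist but do not find them efficiently. Finally, they require convexity in the compressed weights, so they do not cover the joint compression of all layers of a deep network.

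## Appendix A. Theory: the separation

Let $\psi_j$ be the sign of $\sum_{h(i)=j}g_i$, breaking ties arbitrarily. Then $\theta^\star\in\{\pm1\}^n$ and

$$Y:=\sum_i\theta^\star_i=\sum_j\Big|\sum_{h(i)=j}g_i\Big|.$$

A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}$ (Szarek, 1976), so $\mathbb EY\ge\sqrt{mn/2}$. Changing one sign changes $Y$ by at most $2$. The bounded differences inequality, with deviation $\sqrt{mn}/5$, gives $Y\ge\sqrt{mn}/2$ with probability at least $1-e^{-m/50}$. Assume this event.

**(a)** The smallest margin of $\theta$ is $\sum_i\theta_i-s\|\theta\|_\infty$. It is at most $0$ if $\theta$ has at most $s$ nonzero entries. For $\theta^\star$ it is the positive integer $Y-s$.

**(b)** Let $y$ be a uniform sign and $x=y(\mathbf 1+\xi)$. The $\xi_i$ are independent and symmetric, with $|\xi_i|=\min(\varepsilon/U_i,2s)$ for $U_i$ uniform on $(0,1)$.

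The zero vector has error $1$. Normalize any other sparse $\theta$ to $\|\theta\|_1=1$. Its entries with $|\theta_i|\ge1/(2s)$ carry at least half of this norm, and each satisfies $\Pr(|\theta_i\xi_i|\ge1)=\varepsilon|\theta_i|$. So some term has $|\theta_i\xi_i|\ge1$ with probability at least $1-e^{-\varepsilon/2}\ge\varepsilon/3$. Given the magnitudes, with probability at least $1/4$ this term is negative and the other terms have a nonpositive sum. The margin is then at most $\sum_i\theta_i-1\le0$.

For $\theta^\star$, we have $|\xi_i|\le2s$ and $\mathbb E\xi_i^2\le\int_0^{2s}2a\cdot(\varepsilon/a)\,da=4\varepsilon s$. Bernstein's inequality and $\sqrt{mn}\le\varepsilon n$ bound its error by

$$\exp\Big(-\frac{mn/4}{8\varepsilon sn+2s\sqrt{mn}/3}\Big)\le\exp\Big(-\frac m{35\varepsilon s}\Big).$$

**(c)** Take $F(\theta)=|1-\sum_i\theta_i|^p+\sum_i|\theta_i|^p$. Its minimum over the multiples of $\theta$ is a strictly increasing function of $\|\theta\|_p/|\sum_i\theta_i|$. For $\theta^\star$ this ratio is at most $2n^{1/p}/\sqrt{mn}$. With at most $s$ nonzero entries it is at least $s^{1/p-1}$, by Hölder's inequality. The second bound exceeds the first when $s<2^{-p/(p-1)}mk^{(p-2)/(2p-2)}$, and $2^{p/(p-1)}<4$. ∎

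## Appendix B. Theory: convex losses

### B.1 Proof of Theorem 2

Kleitman (1966) proved that a subset of $\{\pm1\}^n$ with Hamming diameter at most $2q<n$ has at most $\sum_{i\le q}\binom ni$ elements. The idea of combining two distant sign vectors comes from partial coloring (Beck, 1981; Spencer, 1985).

We may assume $s<n$. For $v\in\mathcal C$, let $A_v=\{g:F(g\circ v)<\mathrm{Prune}(s)\}$. If $g,g'\in A_v$, then $\frac12(g+g')\circ v$ has loss below $\mathrm{Prune}(s)$. Hence $g$ and $g'$ agree in more than $s$ places.

The diameter of $A_v$ is therefore at most $n-s-1\le2\lfloor(n-s)/2\rfloor$. Kleitman's theorem and Hoeffding's inequality give $\Pr(A_v)\le e^{-s^2/(2n)}\le\delta2^{-B}$. A union bound over $v$ finishes the proof. ∎

### B.2 Cancellation with room for error

For real parameters we need cancellation that survives rounding errors. Write $\mathrm{KL}(\nu)$ for the relative entropy of a law $\nu$ on a discrete cube with respect to the uniform law.

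**Lemma 5.** *Let $\nu_0$ be a law on $\{\pm1\}^N$ with $\mathrm{KL}(\nu_0)\le D$. There is a set $T$ with $|T|\le C(\sqrt{ND}+1)$ such that, for every $v$ vanishing on $T$, some $z\in\operatorname{supp}\nu_0$ satisfies*

$$\langle v,z\rangle\le-\|v\|_\infty/(32N^2).$$

*Proof.* Among laws supported in $\operatorname{supp}\nu_0$, choose $\nu$, with mean $\mu$, to minimize

$$\Phi(\nu)=\mathrm{KL}(\nu)+5\sum_i(|\mu_i|-\mu_i^2).$$

By Pinsker's inequality and subadditivity of entropy, the mean of $\nu_0$ has squared norm at most $2D$. Also $\mathrm{KL}(\nu_0)\le\min(N,D)\le\sqrt{ND}$. Thus $\mathrm{KL}(\nu)\le\Phi(\nu_0)\le9\sqrt{ND}$.

Let $\Gamma$ be the covariance of $\nu$, and let $E$ be the span of its eigenvectors with eigenvalue at least $1/8$. Let $\Pi$ project onto $E^\perp$, which has dimension $d$. If $d\ge1$, Markov's inequality shows that

$$S=\{z:\|\Pi(z-\mu)\|<\sqrt d/2\}$$

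has $\nu(S)\ge1/2$. For any rank-$d$ projection and any center, such a set has uniform measure at most $2e^{-cd}$ (Rudelson and Vershynin, 2013, Corollary 2.4). Data processing gives $\mathrm{KL}(\nu)\ge\frac12(cd-\ln2)-\ln2$. Hence $d\le C(\sqrt{ND}+1)$.

Next, $|\operatorname{supp}\mu|\le d$. Otherwise some nonzero $x\in E$ is supported in $\operatorname{supp}\mu$. Put $f(z)=\langle\Gamma^+x,z-\mu\rangle$, where $\Gamma^+$ is the pseudoinverse. For small $|t|$, the law $\nu_t=(1+tf)\nu$ is feasible and has mean $\mu+tx$. The sum $\sum_i|\mu_i+tx_i|$ is affine near $t=0$, so

$$\frac{d^2}{dt^2}\Phi(\nu_t)\Big|_{t=0}=x^\top\Gamma^+x-10\|x\|^2\le-2\|x\|^2<0.$$

This contradicts minimality.

In a basis matrix of $E^\perp$, choose a set $T_1$ of $d$ rows with largest absolute determinant. Cramer's rule gives $\|x\|_\infty\le\|x_{T_1}\|_1$ for all $x\in E^\perp$. Set $T=T_1\cup\operatorname{supp}\mu$.

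Let $v$ vanish on $T$, and write $v=v'+v''$ with $v'\in E$ and $v''\in E^\perp$. Then $\|v''\|_\infty\le\|v'_{T_1}\|_1\le\sqrt N\|v'\|$, so $\|v\|_\infty\le2\sqrt N\|v'\|$. Under $\nu$, the variable $\langle v,z\rangle$ has mean zero and is at most $N\|v\|_\infty$. Its variance is at least $\|v'\|^2/8\ge\|v\|_\infty^2/(32N)$. A centered variable in $[-a,b]$ has variance at most $ab$, which gives the claim. ∎

### B.3 Proof of Theorem 3

Replacing $F$ by $F(\lambda\circ\cdot)$, we may take $\lambda=\mathbf 1$. Suppose that $A=\{g:\mathrm{Share}(g)<\mathrm{Prune}(s)\}$ has probability above $\delta$. For each $g\in A$, choose $\psi(g)$ so that $\theta(g)=\theta(g,\psi(g))$ has loss below $\mathrm{Prune}(s)$. By continuity we may assume that $\psi(g)$ has no zero entry.

We will find a convex combination of the $\theta(g)$ with at most $s$ nonzero entries, which is a contradiction. Set

$$R=\lceil m\ln(4m)\rceil,\qquad\varepsilon=\frac1{4096Rn^3},\qquad p=\frac1{\log_2(1/\varepsilon)}.$$

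Then $\varepsilon^p=1/2$, and $\ln R$ and $1/p$ are both $O(\ln 2n)$.

**Step 1: balance the buckets.** This step uses the ideas of matrix scaling (Sinkhorn, 1964) and priority sampling (Duffield et al., 2007). Let $g$ be uniform on $A$. The function $b\mapsto\mathbb E\ln\sum_j|e^{b_j}\psi_j(g)|^p$ is coercive on the hyperplane $\sum_jb_j=0$. At its minimizer, the first-order condition says that the weights

$$w_j(g)=\frac{|e^{b_j}\psi_j(g)|^p}{\sum_l|e^{b_l}\psi_l(g)|^p}$$

all have mean $1/m$.

Let $U$ be independent and uniform on $(0,1)$, and put $\phi_j=\operatorname{sign}(\psi_j)(w_j/U)^{1/p}$. The vector $\phi$ is a positive multiple of $(e^{b_j}\psi_j(g))_j$. The distribution function of $|\phi_j|^{-p}$ is $G_j(t)=\mathbb E\min(1,tw_j)$. It is continuous, satisfies $G_j(2t)\le2G_j(t)$, and equals $t/m$ for $0\le t\le1$.

**Step 2: sample and round.** Take independent copies $(g^\rho,\phi^\rho)$ for $\rho\in[R]$. Let $M_j=2^{t_j}$, where $t_j\ge0$ is the least integer with $2^{t_j}\ge\max_\rho|\phi_j^\rho|$. Let $a_j^\rho$ be $\phi_j^\rho/(\varepsilon M_j)$ rounded toward zero to an integer. Call the collection of all $t_j$ and $a_j^\rho$ the *record*, and put

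$$J=\{(\rho,i):a^\rho_{h(i)}\ne0\}.$$

We need three facts.

1. *With probability at least $3/4$, every $j$ has some $\rho$ with $\varepsilon|a_j^\rho|\ge1/2$.* This holds for $j$ whenever $\max_\rho|\phi_j^\rho|\ge1$, because $1/(2\varepsilon)$ is an integer. That condition fails with probability $(1-1/m)^R\le1/(4m)$.

2. *We have $\Pr(a_j^\rho\ne0)\le2/R$, so $\mathbb E|J|\le2n$.* For fixed $j$, the variables $V_\rho=G_j(|\phi_j^\rho|^{-p})$ are independent and uniform. If $a_j^\rho\ne0$, then $|\phi_j^\rho|\ge\varepsilon|\phi_j^{\rho'}|$ for all $\rho'$. Hence $V_\rho\le2\min_{\rho'\ne\rho}V_{\rho'}$, and this minimum has mean $1/R$.

3. *The record has entropy $O(m\ln2n)$.* A nonnegative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. Since $\Pr(t_j>t)\le R2^{-pt}$ for integers $t\ge0$, we have $\mathbb Et_j\le2R/p$. The number of nonzero $a_j^\rho$ in bucket $j$ has mean at most $2$. Each has at most $2R/\varepsilon$ choices of index and value.

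Conditioning on the record increases relative entropy, on average, by at most the entropy of the record. So the conditional law of $(g^1,\dots,g^R)$ has expected relative entropy at most $R\ln(1/\delta)+O(m\ln2n)$. Applying Markov's inequality twice, we can fix a record for which the conclusion of fact 1 holds, $|J|\le8n$, and this relative entropy is at most

$$D=O\big(m\ln(2n)\ln(2/\delta)\big).$$

**Step 3: cancel.** Apply Lemma 5 to the conditional law of $(g_i^\rho)_{(\rho,i)\in J}$, whose relative entropy is also at most $D$. It gives a set $T'\subseteq J$. Let $T$ be the set of indices $i$ appearing in $T'$. Then $|T|\le C(\sqrt{8nD}+1)\le s$, if the constant in the theorem is large enough.

Suppose no convex combination of the $\theta(g)$ is supported on $T$. By strict separation, there is a vector $u$ vanishing on $T$, with $\|u\|_\infty=1$, such that

$$\sum_iu_i\,\theta_i(g)\,e^{b_{h(i)}}/M_{h(i)}>0\qquad\text{for all }g\in A.$$

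Define $v_{\rho,i}=\varepsilon a^\rho_{h(i)}u_i$ on $J$. This vector vanishes on $T'$, and $\|v\|_\infty\ge1/2$ by fact 1. Take $z$ from Lemma 5, and an outcome with our record whose signs on $J$ equal $z$. Each rounding error is at most $\varepsilon$, so

$$0<\sum_{\rho,i}u_ig_i^\rho\frac{\phi^\rho_{h(i)}}{M_{h(i)}}\le\langle v,z\rangle+Rn\varepsilon\le-\frac1{4096n^2}+Rn\varepsilon=0.$$

This is impossible, so the required convex combination exists. ∎

## Appendix C. Theory: least squares

Absorb $\lambda$ into the columns $x_i$ of $X$. For $w\in\mathbb R^m_{\ge0}$, define

$$\Sigma_w=\sum_iw_{h(i)}x_ix_i^\top,\qquad Q_w=(I+\Sigma_w)^{-1},\qquad\ell_j(w)=w_j\sum_{h(i)=j}x_i^\top Q_wx_i.$$

The effective dimension is $\mathrm{df}(w)=\sum_j\ell_j(w)=\operatorname{tr}(\Sigma_wQ_w)$.

### C.1 Pruning matches ridge regression

The following is a fixed-size form of the determinantal identity in Dereziński, Khanna and Mahoney (2020).

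**Lemma 6.** *If $t\ge\mathrm{df}(w)+2$ is an integer, then $\mathrm{Prune}(t)\le y^\top Q_wy$.*

*Proof.* Let $Z$ have columns $\sqrt{w_{h(i)}}\,x_i$. If its rank is below $t$, keep a basis of its columns. Otherwise draw a set $T$ of size $t$ with probability proportional to $\det(Z_T^\top Z_T)$.

Let $\mu_l$ be the eigenvalues of $\Sigma_w$, and $y_l$ the coordinates of $y$ in its eigenbasis. Let $e_t$ be the elementary symmetric polynomial, and let $\mu_{-l}$ omit $\mu_l$. Compute the coefficient of $\alpha^t\beta$ in $\det(I+\alpha ZZ^\top+\beta yy^\top)$ both by Cauchy–Binet and in the eigenbasis. This gives

$$\mathbb E\operatorname{dist}(y,\operatorname{span}Z_T)^2=\sum_ly_l^2\,\frac{e_t(\mu_{-l})}{e_t(\mu_{-l})+\mu_le_{t-1}(\mu_{-l})}.$$

The sequence $(e_q(\mu_{-l}))_q$ is proportional to the law of a sum of independent Bernoulli variables, with mean at most $\mathrm{df}(w)$. Such a law is unimodal, with modes within $1$ of its mean (Darroch, 1964). Hence $e_t(\mu_{-l})\le e_{t-1}(\mu_{-l})$, and the expectation is at most $\sum_ly_l^2/(1+\mu_l)=y^\top Q_wy$. ∎

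### C.2 Counting sign patterns

We use critical-point counting in the manner of Warren (1968), but keep the solution of a linear system among the unknowns. We need the two-group Bézout bound (Morgan and Sommese, 1987). Consider a square polynomial system in groups of $d$ and $d'$ variables, whose $t$-th equation has degrees at most $(a_t,b_t)$ in the two groups. Its number of isolated complex solutions is at most the coefficient of $\alpha^d\beta^{d'}$ in $\prod_t(a_t\alpha+b_t\beta)$.

**Lemma 7.** *Let $r\ge d$. Let $A(\omega)\in\mathbb R^{r\times r}$ and $b(\omega)\in\mathbb R^r$ have polynomial entries of degree at most $2$, with $A(\omega)$ invertible for all $\omega\in\mathbb R^d$. Then $f(\omega)=A(\omega)^{-1}b(\omega)$ takes at most $(14r/d)^{2d}$ sign patterns, where zero counts as negative.*

*Proof.* Choose one point for each pattern. By Sard's theorem, choose $\tau\in\mathbb R^r_{>0}$ so that $\tau_S$ is a regular value of $f_S$ for every nonempty $S\subseteq[r]$. Take its entries smaller than all positive coordinates of $f$ at the chosen points.

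Each set $Z_S=\{\omega:f_S(\omega)=\tau_S\}$ is a manifold, and it is empty if $|S|>d$. For generic $\omega_0$, the function $\|\omega-\omega_0\|^2$ has only nondegenerate critical points on every $Z_S$ (Milnor, 1963, Theorem 6.6).

For each pattern $\sigma$, minimize this function on the nonempty closed set $\{\omega:\sigma_l(f_l(\omega)-\tau_l)\ge0\text{ for all }l\}$. A minimizer with active constraints $S$ is a critical point on $Z_S$, and it determines $\sigma$ outside $S$.

To count these critical points, let $\xi\in\mathbb R^r$ have $\xi_S=\tau_S$, and consider the Lagrangian

$$\mathcal L(\omega,\xi_{S^c},\zeta)=\|\omega-\omega_0\|^2+\zeta^\top\big(A(\omega)\xi-b(\omega)\big).$$

The constraint $A(\omega)(\xi-f(\omega))=0$ has surjective differential and defines a copy of $Z_S$. Each nondegenerate critical point therefore gives a nonsingular, and hence isolated, solution of $\nabla\mathcal L=0$.

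In the groups $\omega$ and $(\xi_{S^c},\zeta)$, this system has $2r-|S|$ equations of degrees at most $(2,1)$ and $d$ equations of degrees at most $(1,2)$. It has at most $4^d\binom{2r+d}d$ isolated solutions. The number of patterns is thus at most

$$\sum_{i\le d}\binom ri2^i\,4^d\binom{2r+d}d\le8^d(er/d)^d(3er/d)^d\le(14r/d)^{2d}.\qquad∎$$

### C.3 A small-ball bound for all parameters at once

**Lemma 8.** *Let $r\ge d=m+1$ and $K=400r+1$, and fix a vector $z$. Except with probability $2(14r/d)^{2d}e^{-r/3}$, every $\omega=(\psi_0,\psi)\in\mathbb R^d$ with $\mathrm{df}(\psi\circ\psi)=K$ satisfies*

$$\Big\|\psi_0z-\sum_ig_i\psi_{h(i)}x_i\Big\|^2\ge r/25.$$

*Proof.* We show that a violation lets us decode many random signs from $\omega$.

**The decoder.** Color the indices independently by $\chi(i)\in\{0,\dots,r\}$. Color $0$ has probability $1/2$, and each other color has probability $1/(2r)$. Let $\Xi$ be the $n\times r$ indicator matrix of the nonzero colors. Let $V$ have columns $v_i=g_i\psi_{h(i)}x_i$, put $M=V\Xi$, and define

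$$f_{g,\chi}(\omega)=(I+M^\top M)^{-1}M^\top\Big(\psi_0z-\sum_{\chi(i)=0}v_i\Big).$$

Lemma 7 applies to this function for every fixed $g$ and $\chi$.

**A violation makes most coordinates positive.** Fix $g$ and a violating $\omega$. Let $Q=(I+VV^\top)^{-1}$, and let $\Pi$ project onto the orthogonal complement of $Q^{1/2}V\mathbf 1$. The matrix $G=V^\top Q^{1/2}\Pi Q^{1/2}V$ satisfies

$$0\preceq G\preceq I,\qquad G\preceq V^\top V,\qquad G\mathbf 1=0,\qquad\kappa:=\frac{\operatorname{tr}G}{4r}\ge\frac{K-1}{4r}=100.$$

Put $H=\Xi^\top G\Xi$, so that $H\preceq M^\top M$. Since $G\mathbf 1=0$, we have $(H\mathbf 1)_l=\alpha^\top G\beta$, where

$$\alpha_i=1[\chi(i)=l]-\tfrac1{2r},\qquad\beta_i=1[\chi(i)\ne0]-\tfrac12.$$

These variables are centered, with $\mathbb E\alpha_i\beta_i=1/(4r)$, $\mathbb E\alpha_i^2\le1/(2r)$ and $\beta_i^2=1/4$. So $(H\mathbf 1)_l$ has mean $\kappa$. Its diagonal terms and its terms for unordered pairs are mutually uncorrelated, so its variance is at most

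$$\sum_i\frac{G_{ii}^2}{8r}+\sum_{i<i'}\frac{G_{ii'}^2}{2r}\le\frac{\operatorname{tr}G^2}{4r}\le\kappa.$$

Let $a=\mathbf 1/\kappa$. By Markov's inequality, with probability at least $1/2$ over $\chi$ we have $\|Ha-\mathbf 1\|^2\le r/50$. Then also $a^\top Ha\le2r/\kappa\le r/50$, and

$$\|(I+M^\top M)^{-1}\mathbf 1\|^2\le\mathbf 1^\top(I+H)^{-1}\mathbf 1=\min_{a'}\big(a'^\top Ha'+\|Ha'-\mathbf 1\|^2\big)\le r/25.$$

Write $e=\psi_0z-V\mathbf 1$, so that $\|e\|<\sqrt r/5$. We have

$$f_{g,\chi}(\omega)-\mathbf 1=-(I+M^\top M)^{-1}\mathbf 1+(I+M^\top M)^{-1}M^\top e.$$

The matrix multiplying $e$ has norm at most $1/2$. So the left side has norm at most $0.3\sqrt r$, and all but at most $0.09r$ coordinates of $f_{g,\chi}(\omega)$ are positive.

**Counting.** Generate $g$ by $g_i=g_i'\sigma_{\chi(i)}$, where $g'$ and $\sigma\in\{\pm1\}^r$ are independent and uniform, and $\sigma_0=1$. Then $g$ is uniform and independent of $\chi$, and $f_{g,\chi}=\sigma\circ f_{g',\chi}$.

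Let $P$ be the probability of a violation. With probability at least $P/2$, the vector $\sigma$ is within Hamming distance $0.09r$ of a sign pattern of $f_{g',\chi}$. Given $g'$ and $\chi$, Lemma 7 and Hoeffding's inequality bound the probability of this event by $(14r/d)^{2d}e^{-2(0.41)^2r}$. Finally, $2(0.41)^2>1/3$. ∎

### C.4 Proof of Theorem 4

Let $r=\lceil C'(m+\ln(1/\delta))\rceil$ for a large constant $C'$, and take $K,d$ as in Lemma 8. It suffices to treat $s=25(K+m)+2$.

**A small family of ridge problems.** Fix an optimal $\psi(g)$ for every $g$. If $\Sigma_{\psi\circ\psi}$ has rank at most $K$, the shared prediction lies in the span of at most $K$ columns, and we are done for that $g$. Otherwise choose $\eta=\eta(g)>0$ so that $w(g)=(\psi\circ\psi)/\eta$ has effective dimension $K$.

Call $a=(\lceil\ell_j(w(g))\rceil)_j$ the *type* of $g$. Its entries sum to at most $K+m$, so there are at most $\binom{K+2m}m$ types. For each type that occurs, let $w^a$ be the coordinatewise maximum of $w(g)$ over all $g$ of that type. This vector is deterministic.

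If $g$ attains the maximum in coordinate $j$, then $w^a_j=w_j(g)$ and $Q_{w^a}\preceq Q_{w(g)}$. Hence $\ell_j(w^a)\le a_j$. It follows that $\mathrm{df}(25w^a)\le25\,\mathrm{df}(w^a)\le25(K+m)$.

For each type, set $u=Q_{25w^a}y$ and $b_i=5\sqrt{w^a_{h(i)}}\,\langle x_i,u\rangle$. Lemma 6 gives

$$\mathrm{Prune}(s)\le\langle u,y\rangle=\|u\|^2+\|b\|^2.$$

**The good event.** For every type, we require the conclusion of Lemma 8 with $z=y-u$, and also

$$\sum_j\Big|\sum_{h(i)=j}g_ib_i\Big|\le\sqrt r\,\|b\|.$$

The latter fails with probability at most $2^me^{-r/2}$, by Hoeffding's inequality and a union bound over the signs of the $m$ inner sums. For large $C'$, the total failure probability is at most

$$\binom{K+2m}m\Big(2(14r/d)^{2d}e^{-r/3}+2^me^{-r/2}\Big)\le e^{O(m\ln(2r/m))-r/3}\le\delta.$$

**The comparison.** On the good event, take $u$ and $b$ for the type of $g$, and write $\theta=\theta(g,\psi(g))$. Since $|\psi_j|\le\sqrt{\eta w_j^a}$, we have $\langle u,X\theta\rangle\le\sqrt{\eta r}\,\|b\|/5$. Lemma 8 with $\omega=\eta^{-1/2}(1,\psi)$ gives $\|y-u-X\theta\|^2\ge\eta r/25$. Therefore

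$$\begin{aligned}\|y-X\theta\|^2&=\langle u,y\rangle+\|b\|^2-2\langle u,X\theta\rangle+\|y-u-X\theta\|^2\\&\ge\langle u,y\rangle+\big(\|b\|-\sqrt{\eta r}/5\big)^2\ \ge\ \mathrm{Prune}(s).\end{aligned}$$

**The constant is at least $3/2$.** Take $m$ mutually orthogonal planes. In each, let the target be $(1,1)$, and let one bucket hold the two features $(1+\varepsilon,\varepsilon)$ and $(1,0)$.

Opposite signs give residual $0$ in that plane, and equal signs give residual at most $1$. So $\mathrm{Share}(g)\le(1/2+o(1))m$ with probability tending to $1$ as $m\to\infty$.

Put $\gamma=((1+\varepsilon)^2+\varepsilon^2)^{-1}$. Keeping no feature in a plane leaves residual $2$, and keeping one leaves at least $\gamma$. Thus $\mathrm{Prune}(s)\ge\gamma(2m-s)$. For any fixed $C<3/2$ and small enough $\varepsilon>0$, this exceeds $\mathrm{Share}(g)$ at $s=Cm+O(1)$, with probability tending to $1$. ∎
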